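\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Flatness of the Permanental Inverse\\ for Well-Connected Doubly Stochastic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The permanental inverse of a matrix $A$ records the ratios $\per(A_{j,i})/\per(A)$. We give a criterion under which, for doubly stochastic $A$, every such ratio is $1+o(1)$, as is every ratio obtained by deleting a fixed number of rows and as many columns. The criterion asks that the pseudoinverse of the bipartite Laplacian of $A$ be entrywise close to the identity, with an error that is small relative to two further random-walk parameters. It holds for regular bipartite graphs with a constant spectral gap and degree $d\ge(\log n)^{2+c}$, so every edge of such a graph lies in a $(1+o(1))/d$ fraction of the perfect matchings. It also holds as $d\to\infty$, uniformly in $n$, for $d$-regular graphs whose edges lie in $\Omega(d)$ triangles and whose $2t$-step return probabilities are at most $1/n+O(d^{-1}t^{-1-\gamma})$ for a fixed $\gamma>0$. The proof compares coefficient extraction from a permanental generating function with Gaussian elimination in an electrical network.
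\end{abstract}

\section{Introduction}
For a non-negative matrix $A$ with $\per(A)>0$, Laddha and Pittu \cite{LP25} define the \emph{permanental inverse} by $(A^*)_{i,j}=\per(A_{j,i})/\per(A)$, where $A_{j,i}$ omits row $j$ and column $i$. Their permanental Schur inequality implies
\begin{equation}\label{eq:LP}
\frac{\per(A(-X,-Y))}{\per(A)}\le \per(A^*(Y,X)),
\end{equation}
where $A(-X,-Y)$ omits the rows in $X$ and the columns in $Y$. They also give an elimination procedure, the \emph{permanent process}, that bounds the permanent from above. They ask when it is accurate and whether it has a counterpart giving lower bounds.

To use \eqref{eq:LP} one needs to know $A^*$. Its entries are ratios of near-perfect to perfect matchings, which govern the Markov chain algorithms for the permanent \cite{JS89,JSV04}. Polynomial upper bounds on these ratios are known for Cayley graphs \cite{KRS96} and for strong expanders \cite{JS89,ENO22}. The asymptotic results that we know of concern dense or highly symmetric matrices. McCullagh \cite{McC14} evaluates permanents of dense doubly stochastic matrices asymptotically, and Yi \cite{Yi26} gives deterministic approximation schemes in a dense regime. Granet and Joos \cite{GJ24} show that all edges are asymptotically equally likely in a random perfect matching of a regular robust expander of linear degree. Kahn and Kim \cite{KK98} allow sparse graphs, but their matchings need not be perfect. In statistical physics $A^*$ is the monomer correlation, and averaged lower bounds that are uniform in $n$ are known for classes of translation-invariant weights on tori \cite{Tag22,KTW26}.

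This paper determines $A^*$ asymptotically, entry by entry, under a condition that requires neither density nor lattice structure.

\paragraph{The Permanental Inverse from an Ordinary Inverse.}
Let $A$ be an $n\times n$ doubly stochastic matrix. We view it as a weighted bipartite graph $(V,E)$ on its $2n$ rows and columns, with edge weights $a_{uv}$, and we assume throughout that this graph is connected. Put
\[
B=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix},\qquad G=(I-B)^{+},
\]
where $+$ denotes the pseudoinverse. Row $x$ of $G$ is the potential of a unit electrical flow from $x$ to the uniform distribution.

\begin{definition}[Parameters]\label{def:param}\leavevmode
\begin{itemize}
\item $\varepsilon=\max_{u,v}|(G-I)_{uv}|$.
\item $L$ is the least number $L\ge1$ such that, for every $x\in V$ and every integer $j\ge1$, some $P\subseteq V$ with $|P|\le2^{Lj}$ satisfies
\[
\sum_{uv\in E,\ \{u,v\}\not\subseteq P}a_{uv}(G_{xu}-G_{xv})^2\le2^{-j}.
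\]
Taking $P=V$ shows that $L\le\log_2(2n)$.
\item $\Theta_1=\max_x\sum_{uv\in E}a_{uv}|G_{xu}-G_{xv}|$. If $A$ is not symmetric, $\Theta=\Theta_1$. If $A$ is symmetric, $\Theta=\min(\Theta_1,\Theta_2)$, where
\[
\Theta_2=\min_{t\ge1}\frac{t}{\omega_t},\qquad \omega_t=\min_i\sum_j\min\big((A^t)_{ij},(A^{t+1})_{ij}\big).
\]
\item $\Delta=\varepsilon\,(\Theta+L)^2\log^2(2+1/\varepsilon)$.
\end{itemize}
\end{definition}

All effective resistances are $2+O(\varepsilon)$. The parameters $L$ and $\Theta_1$ measure how far electrical flows spread, and $\Theta_2$ measures aperiodicity.

\begin{theorem}[Flatness of the Permanental Inverse]\label{thm:main}
For every $r\ge1$ there is a constant $C_r$ with the following property. If $A$ is a connected doubly stochastic matrix with $\Delta\le1/C_r$, then for every set $X$ of $r$ rows and every set $Y$ of $r$ columns,
\[
\left|\frac{\per(A(-X,-Y))}{\per(A)}-1\right|\le C_r\,\Delta^{1/10}.
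\]
In particular, if $\Delta\le1/C_1$, every entry of $A^*$ is within $C_1\Delta^{1/10}$ of $1$.
\end{theorem}

\begin{remark}
If $A=\mathrm{diag}(x)\,M\,\mathrm{diag}(y)$ with $x,y$ positive, then $(M^*)_{i,j}=y_ix_j(A^*)_{i,j}$. So when $\Delta\to0$ for the doubly stochastic scaling of $M$, the scaling factors give every entry of $M^*$ up to a factor $1+o(1)$. In this regime the two sides of \eqref{eq:LP} tend to $1$ and $r!$.
\end{remark}

\paragraph{Guarantees for Structured Matrices.}
The first application needs only small entries and a spectral gap.

\begin{corollary}[Expanders]\label{cor:exp}
Let $A$ be doubly stochastic with $n\ge2$, largest entry $\alpha$, and second singular value $1-g<1$. Then
\[
\Delta=O\big(\alpha g^{-3}\log^2n\,\log^2(2+1/\alpha)\big).
\]
Consequently, for fixed $r$ and fixed $c,g_0>0$, in a $d$-regular bipartite graph with normalized gap $g\ge g_0$ and $d\ge(\log n)^{2+c}$, any $r$ disjoint edges lie in a uniformly random perfect matching with probability $(1+o(1))d^{-r}$ as $n\to\infty$.
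\end{corollary}

The second has no dependence on $n$ and needs no spectral gap.

\begin{corollary}[A Bound Uniform in $n$]\label{cor:free}
Fix $\Lambda\ge1$ and $0<\gamma\le1$. Let $dA$ be the adjacency matrix of a $d$-regular graph, with $d\ge2$ and loops allowed. Suppose that adjacent vertices have at least $d/\Lambda$ common neighbors, and that
\[
(A^{2t})_{ii}\le\frac1n+\frac{\Lambda}{d\,t^{1+\gamma}}\qquad\text{for all $i$ and all $t\ge1$.}
\]
Then $\Delta=O_{\Lambda,\gamma}(d^{-1}\log^4d)$.
\end{corollary}

This return bound is that of a random walk in dimension $2+2\gamma$. For symmetric matrices, flatness also gives long cycles, a phenomenon studied numerically on lattices in \cite{GRU07}.

\begin{corollary}[Cycles]\label{cor:cyc}
Let $A$ be symmetric, connected and doubly stochastic, and draw a permutation $\pi$ with probability proportional to $\prod_ia_{i,\pi(i)}$. Any two distinct indices lie on the same cycle of $\pi$ with probability $\frac12+O(\Delta^{1/10})$.
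\end{corollary}

\paragraph{An Elimination Process Giving Lower Bounds.}
We let the vertices in a set $S\subseteq V$ appear with random multiplicities. The covariances of these multiplicities form an electrical network $(c_{uv})$ on $S$, which is $A$ itself when $S=V$. Suppose that the multiplicity of $v$ is nearly Poisson with mean one. We show that conditioning it to equal one gives a network whose energy form dominates that of
\begin{equation}\label{eq:update}
c_{uu'}+(1-o(1))\,\frac{c_{uv}\,c_{vu'}}{\sum_{x\ne v}c_{vx}}.
\end{equation}
This has the form of the update in the permanent process, but it acts on covariances and gives a lower bound. With a suitable order of pivots the total loss is small. The resulting resistance bounds imply in turn that multiplicities are nearly Poisson, which closes an induction over $S$.

Several ingredients have precedents. Extracting one variable at a time from a stable polynomial is Gurvits's method \cite{Gur08}. Charging a $1/k$ share of the energy to a pivot when $k$ vertices remain follows approximate Gaussian elimination \cite{KS16}. Lemma \ref{lem:taylor} is a form of self-concordance \cite{Gul97}, and Lemma \ref{lem:avg} adapts centered expansions of permanents such as that of Roos \cite{Roo15}. We recall induction over pinned sites being used in recent work on the quantum Heisenberg ferromagnet, and we claim no priority for that device.

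\paragraph{Organization of the paper.}
Section \ref{sec:prelim} collects known tools. Section \ref{sec:step} analyzes one elimination step, and Section \ref{sec:process} carries out the induction. Section \ref{sec:final} proves Theorem \ref{thm:main}. Section \ref{sec:apps} proves the corollaries and shows that small $\varepsilon$ alone does not suffice.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
\begin{itemize}
\item \textbf{Signs:} $s_v=1$ if $v$ is a row and $s_v=-1$ if $v$ is a column. We put $a_{uv}=B_{uv}$ for all $u,v\in V$.
\item \textbf{Derivatives:} $\partial_v$ is a partial derivative, $\partial_f=\sum_vf_v\partial_v$, and $\one$ is the all-ones vector.
\item \textbf{Constants:} Implied constants are absolute unless we say otherwise.
\end{itemize}
Let $\Pi=\one\one^\top/(2n)$. From $G\one=0$ and $B=\Pi+(I-B)(G-I)$ we get
\begin{equation}\label{eq:small}
\frac1{2n}\le\varepsilon,\qquad a_{uv}\le3\varepsilon .
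\end{equation}

\subsection{Stable Polynomials}
A real polynomial is \emph{stable} if it does not vanish when all variables have positive imaginary part. We use the following standard facts \cite{BBL09,Wag11}.
\begin{itemize}
\item Unless the result is zero, stability is preserved by differentiation, by setting a variable to a real value, and by locally uniform limits. It is therefore preserved by taking the coefficient of a power of one variable.
\item Stability is preserved by inverting all variables and clearing denominators. It is also preserved by polarizing a variable into symmetric multi-affine copies.
\item The restriction of a stable polynomial to a real line with non-negative direction is real-rooted or zero.
\item (Rayleigh inequality.) If $p$ is stable, then $\partial_u\partial_v\log|p|\le0$ at every real point where $p\ne0$.
\end{itemize}

\begin{theorem}[\cite{HV07,LPR05}]\label{thm:HV}
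Let $q(x,t,s)$ be a real homogeneous polynomial with $q(1,0,0)=1$ that is real-rooted in $x$ for all real $t,s$. Then $q=\det(xI+tT+sM)$ for some real symmetric matrices $T,M$.
\end{theorem}

The following consequence of the Rayleigh inequality is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:three}
Let $p$ be stable and $F=\log|p|$. For three distinct variables, at every real point where $p\ne0$,
\[
(\partial_1\partial_2\partial_3F)^2\le4\,|\partial_1\partial_2F|\,|\partial_1\partial_3F|\,|\partial_2\partial_3F|.
\]
\end{lemma}

\subsection{Electrical Networks}
A network with conductances $c_{uv}\ge0$ has energy and local energy
\[
\cE(f)=\sum_{\{u,v\}}c_{uv}(f_u-f_v)^2,\qquad e_v(f)=\sum_uc_{uv}(f_u-f_v)^2 .
\]
For a vector $\nu$ with sum zero, put $\norm\nu^2=\sup_f\,(2\nu^\top f-\cE(f))$. This dual norm satisfies the triangle inequality, and $\cE(f)\ge(\nu^\top f)^2/\norm\nu^2$ for $\nu\neq0$. By Thomson's principle, $\norm\nu^2$ is the least energy $\sum\theta_{uv}^2/c_{uv}$ of a flow $\theta$ with divergence $\nu$ \cite[Chapter 2]{LyP16}.

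\section{Gaussian Elimination for Pinned Permanents}\label{sec:step}
\subsection{Pinning and Releasing}
Let $Q(w)=\sum_{uv\in E}a_{uv}w_uw_v$. The coefficient of $\prod_vw_v^{m_v}/m_v!$ in $e^Q$ is the permanent of the matrix in which row or column $v$ is repeated $m_v$ times. It is zero if that matrix is not square.

\begin{definition}
For $S\subseteq V$, let $Z_S$ be the coefficient of $\prod_{v\notin S}w_v$ in $e^Q$. It is an entire function of $(w_v)_{v\in S}$, and $Z_S(\one)\ge\per(A)>0$. For $u,v\in S$, put
\[
F_S=\log Z_S,\qquad\lambda^S_v=\partial_vF_S(\one),\qquad c^S_{uv}=-s_us_v\,\partial_u\partial_vF_S(\one).
\]
The vertices of $S$ are \emph{pinned}. Passing from $S$ to $S-v$ \emph{releases} $v$, and $Z_{S-v}=\partial_vZ_S|_{w_v=0}$.
\end{definition}

The terms of $Z_S(\one)$ define a probability distribution on the multiplicities $(m_v)_{v\in S}$, with means $\lambda_v^S$. The sum $\sum_vs_vm_v$ is constant. Hence
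\begin{equation}\label{eq:energy}
\cE_S(f):=\Var\Big(\sum_{v\in S}f_vs_vm_v\Big)=\sum_v\lambda^S_vf_v^2-\sum_{u,v}c^S_{uv}f_uf_v=\sum_{\{u,v\}}c^S_{uv}(f_u-f_v)^2 .
\end{equation}
We write $e_v^S$ and $\norm\cdot_S$ for the corresponding local energy and dual norm.

\begin{observation}\label{obs:stable}
Replace $e^Q$ by $\prod_{uv\in E}(1+a_{uv}w_uw_v/N)^N$. The resulting polynomials $Z_S^N$ converge to $Z_S$ locally uniformly. They have two properties, each of which can be checked on a single factor and is preserved by taking coefficients.
\begin{enumerate}
\item[(i)] $Z^N_S$ is stable in the variables $s_vw_v$.
\item[(ii)] Put $z_v=w_v$ for rows and $z_v=1/w_v$ for columns. After multiplication by a monomial in the column variables, $Z_S^N$ is a homogeneous stable polynomial in $z$ with non-negative coefficients.
\end{enumerate}
The Rayleigh inequality gives $c_{uv}^S\ge0$. For $u,v\in S$ we have $Z_S=e^{a_{uv}w_uw_v}Z'_S$, where $Z_S'$ is defined with the edge $uv$ deleted. Applying the Rayleigh inequality to $Z'_S$ gives
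\begin{equation}\label{eq:fresh}
c^S_{uv}\ge a_{uv}\qquad(u,v\in S).
\end{equation}
\end{observation}

\subsection{Local Estimates}
\begin{lemma}\label{lem:taylor}
Suppose that $c^S_{uv}\le4\delta$ for all $u,v\in S$. At every real $w$ with $\norm{w-\one}_1\le1/(8e\sqrt\delta)$ we have $Z_S(w)>0$, and every partial derivative of $F_S$ of order $k\in\{2,3,4\}$ is $O(\delta^{k/2})$.
\end{lemma}
\begin{proof}
Let $b$ satisfy $s_vb_v\ge0$ for all $v$. By Observation \ref{obs:stable}(i), $Z_S^N(\one+tb)=Z^N_S(\one)\prod_i(1+\mu_it)$ with real $\mu_i$. For $k\ge2$ we have $|\sum\mu_i^k|\le(\sum\mu_i^2)^{k/2}$. Letting $N\to\infty$ gives
\[
|\partial_b^kF_S(\one)|\le(k-1)!\,\big(-\partial_b^2F_S(\one)\big)^{k/2}\le(k-1)!\,\big(2\sqrt\delta\norm b_1\big)^k .
\]
Apply the identity $k!\,\partial_{b_1}\cdots\partial_{b_k}=\sum_{J\subseteq[k]}(-1)^{k-|J|}\big(\sum_{j\in J}\partial_{b_j}\big)^k$ to signed coordinate vectors. Since $k^k\le e^kk!$, every partial derivative of order $k\ge2$ at $\one$ is at most $(k-1)!\,(4e\sqrt\delta)^k$ in absolute value. The Taylor series of $F_S$ therefore converges for $\norm{w-\one}_1<1/(4e\sqrt\delta)$, and its exponential is $Z_S$. Differentiating it term by term proves the lemma.
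\end{proof}

Fix $v\in S$, and define functions of the other variables by
\[
\psi=\partial_vF_S|_{w_v=0},\qquad\rho=\psi-F_S|_{w_v=1}+F_S|_{w_v=0}=-\int_0^1(1-s)\,\partial_v^2F_S|_{w_v=s}\,ds .
\]
The effect of releasing $v$ is then given by
\begin{equation}\label{eq:release}
F_{S-v}=F_S|_{w_v=1}+(\log\psi-\psi)+\rho .
\end{equation}
The function $\log\psi-\psi$ is stationary at $\psi=1$, and both results below use this cancellation.

\begin{lemma}\label{lem:local}
There is an absolute constant $C_0$ such that the following holds for all sufficiently small $\delta$. Suppose that every $c^S_{uu'}$ is at most $4\delta$, and that $|\lambda_v^S-1|\le\eta\le1/4$. Then for all $u,u'\in S-v$,
\[
|\lambda_u^{S-v}-\lambda_u^S|\le C_0\,\delta\,(\eta+\sqrt\delta),\qquad|c_{uu'}^{S-v}-c^S_{uu'}|\le C_0\,\delta^{3/2}(\eta+\sqrt\delta).
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:taylor}, at $\one$ we have $\psi=\lambda_v^S+O(\delta)$. The first and second derivatives of $\psi$ are $O(\delta)$ and $O(\delta^{3/2})$, and those of $\rho$ are $O(\delta^{3/2})$ and $O(\delta^2)$. The first and second derivatives of $\log\psi-\psi$ are
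\[
(\psi^{-1}-1)\,\partial_u\psi\qquad\text{and}\qquad(\psi^{-1}-1)\,\partial_u\partial_{u'}\psi-\psi^{-2}\,\partial_u\psi\,\partial_{u'}\psi .
\]
Differentiating \eqref{eq:release} gives both bounds.
\end{proof}

\subsection{A Schur Inequality for the Network}
The errors in Lemma \ref{lem:local} are too large to be summed over $n$ releases. The next theorem measures the error by the local energy at the pivot. Minimizing over $f_v$ in part (a) gives \eqref{eq:update}.

\begin{theorem}\label{thm:schur}
Let $\eta$ be sufficiently small, and suppose that $c^S_{vv}\le\eta^2$ and $|\lambda^S_v-1|\le\eta$.
\begin{enumerate}
\item[(a)] Every $f\in\RR^{S-v}$ has an extension to $v$ such that $\cE_{S-v}(f)\ge\cE_S(f)-O(\eta)\,e^S_v(f)$.
\item[(b)] For distinct $u,u'\in S-v$, we have $c^{S-v}_{uu'}=O(c^S_{uu'}+c^S_{uv}c^S_{vu'})$.
\end{enumerate}
\end{theorem}

\begin{proof}
By transposing $A$ we may assume that $v$ is a row. The best extension in (a) is the average of $f$ weighted by $c^S_{vu}$, and these weights have sum $\lambda_v^S-c^S_{vv}\ge1/2$. Both conclusions therefore pass to limits. So it is enough to prove them for the polynomial $p(z)$ of Observation \ref{obs:stable}(ii), which for large $N$ satisfies the hypotheses with $2\eta$. We drop the superscript $S$.

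Write $p=\sum_kz_v^kp_k$, so that $\psi=p_1/p_0$. With the other variables equal to $1$, the polynomial $p$ is real-rooted. Thus $m_v$ is a sum of independent Bernoulli variables, whose means $\beta_i$ satisfy $\sum\beta_i=\lambda_v$ and $\sum\beta_i^2=c_{vv}$. In particular $\beta_i\le2\eta$ and $p_0(\one)>0$. The numbers $\mu_i=\beta_i/(1-\beta_i)$ satisfy
\[
0\le\mu_i\le3\eta,\qquad\psi(\one)=\sum_i\mu_i=1+O(\eta).
\]

\textbf{A determinantal formula.} For $b\in\RR^{S-v}$, evaluate $p$ with $z_v=s$ and with the other variables equal to $x\one+tb$. By Theorem \ref{thm:HV}, the result is $p_0(\one)\det(xI+tT+sM)$. The matrices depend on $b$, but the non-zero eigenvalues of $M$ are always the non-zero $\mu_i$. If $b\ge0$, then $\det(xI+T)>0$ for all $x>0$, so $T\succeq0$. We obtain
\[
\psi(\one+tb)=\tr\big((I+tT)^{-1}M\big),\qquad\rho(\one+tb)=\psi(\one+tb)-\log\frac{\det(I+tT+M)}{\det(I+tT)} .
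\]
Put $W=M(I+M)^{-1}$, so that $0\preceq W\preceq M$. At $\one$, for every $b$,
\begin{equation}\label{eq:convex}
\begin{aligned}
\partial_b^2\log\psi&=\frac{2\tr(MT^2)}{\tr M}-\Big(\frac{\tr(MT)}{\tr M}\Big)^2\ge0,\\
\partial_b^2\rho&=2\tr\big((M-W)T^2\big)+\tr(WTWT)\ge0 .
\end{aligned}
\end{equation}
The first inequality is Cauchy--Schwarz. Moreover,
\begin{equation}\label{eq:harnack}
-\partial_b\partial_v\log p\,\big|_{z_v=s}=\tr\big(TM(I+sM)^{-2}\big),
\end{equation}
and at $s=1$ this equals $\sum_{u\ne v}c_{vu}b_u$. For $b\ge0$, comparing functions of $M$ therefore gives
\begin{equation}\label{eq:first}
\begin{aligned}
0\le-\partial_b\psi&=\tr(TM)\le2\sum_{u\ne v}c_{vu}b_u,\\
0\le-\partial_b\rho&=\tr\big(T(M-W)\big)\le4\eta\sum_{u\ne v}c_{vu}b_u .
\end{aligned}
\end{equation}

\textbf{Part (a).} Let $\ell=\log\psi$ and choose $f_v=-\partial_f\ell(\one)$. Subtract $f_v$ from every value of $f$, which changes no energy. Since $\psi$ is homogeneous of degree $-1$, we now have $f_v=0$ and $\partial_f\ell=0$.

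Let $D$ denote differentiation at $t=0$ along $z_u=e^{tf_u}$, and put $b_u=f_u^2$. Then $D^2=\partial_f^2+\partial_b$ and $\sum_{u\ne v}c_{vu}b_u=e_v(f)$. By \eqref{eq:release} and $D\ell=0$,
\[
\cE_{S-v}(f)-\cE_S(f)=D^2(\ell-e^\ell)+D^2\rho=(1-\psi)\,D^2\ell+D^2\rho .
\]
Equations \eqref{eq:convex} and \eqref{eq:first} give $D^2\rho\ge-4\eta\,e_v(f)$ and $D^2\ell\ge\partial_b\ell$.

For an upper bound on $D^2\ell$, let $k$ be the degree of $p$ in $z_v$. Substitute $z=1/y$, clear denominators, and differentiate $k-1$ times in $y_v$. The result is a homogeneous stable polynomial with non-negative coefficients that is affine in $y_v$. The ratio of its linear to its constant coefficient is $k/\psi(1/y)$. The first line of \eqref{eq:convex} does not need small $\mu_i$, so it applies to this ratio. Along $y_u=e^{-tf_u}$ it gives $-D^2\ell\ge\partial_b\ell$. Hence $|D^2\ell|\le-\partial_b\ell=O(e_v(f))$. Since $1-\psi=O(\eta)$, part (a) follows.

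\textbf{Part (b).} For distinct $x,x'\in S$, let $c_{xx'}(s)=-\partial_x\partial_{x'}\log p$, evaluated at $z_v=s$ with the other variables equal to $1$. By \eqref{eq:harnack}, $c_{uv}(s)\le2c_{uv}$ for $0\le s\le1$. Lemma \ref{lem:three} gives $|c'_{uu'}(s)|\le4\sqrt{c_{uu'}(s)\,c_{uv}c_{u'v}}$. Integrating,
\[
\sqrt{c_{uu'}(0)}\le\sqrt{c_{uu'}}+2\sqrt{c_{uv}c_{u'v}} .
\]
Since $\log p_1=\log p_0+\log\psi$, we have
\[
c^{S-v}_{uu'}=c_{uu'}(0)+\frac{c'_{uu'}(0)}{\psi}+\frac{c_{uv}(0)\,c_{u'v}(0)}{\psi^2}.
\]
Each term is $O(c_{uu'}+c_{uv}c_{u'v})$.
\end{proof}

\section{The Elimination Process}\label{sec:process}
In this section $\sigma=\Delta^{1/5}$ is below a sufficiently small absolute constant. Put
\[
H=\lfloor\sigma/\varepsilon\rfloor,\qquad\delta=1/H,\qquad\kappa=\lceil\sigma H\rceil .
\]
The definition of $\Delta$ gives
\begin{equation}\label{eq:params}
\varepsilon\le\sigma\delta,\qquad\sqrt\delta\,(\Theta+L)\log H\le2\sigma^2,\qquad\sqrt\delta\le2\sigma^2 .
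\end{equation}
By \eqref{eq:small}, $H\le2\sigma n$. Fix any set $R$ of $H$ rows, which we call the \emph{reservoir}. It stays pinned throughout this section. For $T\subseteq[n]$, let $S(T)$ consist of $R$ together with row $i$ and column $i$ for every $i\in T$. Removing one index from $T$ releases one or two vertices.

Let $K=2e^{C_0}$. Call a set $S$ \emph{good} if
\[
c^S_{uv}\le3\delta\quad\text{and}\quad|\lambda^S_v-1|\le K\sqrt\delta\qquad\text{for all }u,v\in S .
\]

\begin{theorem}[Invariant of the Process]\label{thm:invariant}
For every $T\subseteq[n]$, the set $S(T)$ is good, and $c_{vv}^{S(T)}\le(1+O(\sigma))\delta$ for all $v\in S(T)$.
\end{theorem}

\noindent\textbf{Proof strategy.} We use downward induction on $T$. Call $T$ \emph{ready} if $S(T')$ is good for every $T'\supsetneq T$. For a ready set, Lemma \ref{lem:res} bounds resistances, Lemma \ref{lem:means} bounds the means, and Lemma \ref{lem:cond} bounds the conductances.

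\begin{observation}\label{obs:few}
Release at most $2\kappa$ vertices, one at a time, from a good set. By Lemma \ref{lem:local} and induction, each release changes every $c$ by $O(\delta^2)$ and every $\lambda$ by $O(\delta^{3/2})$. The total changes are $O(\sigma\delta)$ and $O(\sigma\sqrt\delta)$, so the bounds $c\le4\delta$ and $|\lambda-1|\le2K\sqrt\delta$ hold throughout.
\end{observation}

\subsection{Resistances}
\begin{lemma}[Choosing a Pivot]\label{lem:pivot}
Let $S(U)$ be good and let $\norm\nu_{S(U)}<\infty$. Suppose that $k\ge1$ indices $i\in U$ have the property that $\nu$ is supported in $S(U-i)$. Then one of them satisfies
\[
\norm\nu_{S(U-i)}\le\big(1+O(\sqrt\delta/k)\big)\norm\nu_{S(U)} .
\]
\end{lemma}
\begin{proof}
Put $S=S(U)$, and suppose that removing $i$ releases $v$ and then $v'$. The case of a single vertex is simpler. By Observation \ref{obs:few}, Theorem \ref{thm:schur} applies to both releases with $\eta=O(\sqrt\delta)$. Part (b), together with $(f_u-f_{v'})^2\le2(f_u-f_v)^2+2(f_v-f_{v'})^2$ and $\sum_{u\ne v}c^S_{vu}\le2$, gives
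\[
e^{S-v}_{v'}(f)=O\big(e^S_v(f)+e^S_{v'}(f)\big)\qquad\text{for all }f\in\RR^S .
\]
Applying part (a) twice, every $f$ on $S(U-i)$ has an extension with
\[
\cE_{S(U-i)}(f)\ge\cE_S(f)-O(\sqrt\delta)\big(e_v^S(f)+e^S_{v'}(f)\big).
\]
So $\norm\nu_{S(U-i)}$ is at most the norm of $\nu$ in the network on $S$ whose conductances at $v$ and $v'$ are multiplied by $1-O(\sqrt\delta)$.

Take the optimal flow for $\nu$ in the original network on $S$. For one of the $k$ indices, the edges at its released vertices carry at most a $2/k$ fraction of the energy. Using the same flow in the modified network proves the lemma.
\end{proof}

Using Lemma \ref{lem:pivot} for all pivots with one fixed $\nu$ would lose a factor $n^{O(\sqrt\delta)}$. To avoid this, we release distant vertices first. By \eqref{eq:fresh}, the original edges near the sources are still available afterwards, so the early losses affect only a small tail of the flow.

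\begin{lemma}\label{lem:res}
Let $T$ be ready. Let $\nu$ have sum zero, satisfy $\norm\nu_1\le2$, and be supported on at most $2H$ vertices of $S(T)$. Then
\[
\norm\nu_{S(T)}\le(1+O(\sigma^2))\sqrt{\nu^\top G\nu}+O(\delta^2).
\]
\end{lemma}
\begin{proof}
Let $\theta$ be the electrical flow with divergence $\nu$ in the network $(a_{uv})$. Its potential is $G\nu$ and its energy is $\nu^\top G\nu$.

Let $P_j$ be the union of the support of $\nu$ and the sets $P$ in the definition of $L$, taken over all $x$ in that support and all levels $1,\dots,j$. These sets are nested, and $|P_j|\le k_j:=6H2^{Lj}$. By the triangle inequality, the part of $\theta$ on edges not contained in $P_j$ has energy at most $4\cdot2^{-j}$. Let $\nu_j$ be the divergence of this part. It equals $\nu$ minus the divergence of the remaining part, so it is supported in $P_j$. It vanishes for large $j$, because the graph is finite. Let $T_j$ be the set of indices of the vertices in $P_j$.

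For decreasing $j$, we construct sets $U_j\supseteq T\cup T_j$ with $|U_j\setminus T|\le2k_j$. For large $j$ we take $U_j=[n]$. Suppose that $U_{j+1}$ is given. The vector $\nu_j-\nu_{j+1}$ is the divergence of a part of $\theta$ lying inside $P_{j+1}$, and all vertices of $P_{j+1}$ are pinned. By \eqref{eq:fresh},
\[
\norm{\nu_j}_{S(U_{j+1})}\le\norm{\nu_{j+1}}_{S(U_{j+1})}+2^{1-j/2}.
\]
Start from $U=U_{j+1}$. While $k=|U\setminus T|$ exceeds $2k_j$, at least $k/2$ indices of $U$ lie outside $T\cup T_j$. We remove one of them, chosen by Lemma \ref{lem:pivot} for $\nu_j$. The lemma applies because $U\supsetneq T$. Let $U_j$ be the set at which we stop.

The sum of $1/k$ over these steps is $O(L)$. So the norm grows by a factor $\exp(O(\sqrt\delta L))\le1.1$, and
\[
\norm{\nu_j}_{S(U_j)}\le1.1\big(\norm{\nu_{j+1}}_{S(U_{j+1})}+2^{1-j/2}\big).
\]
Since $1.1<\sqrt2$, it follows that $\norm{\nu_j}_{S(U_j)}=O(2^{-j/2})$.

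Stop at $j=\lceil4\log_2H\rceil$. The part of $\theta$ inside $P_j$ has divergence $\nu-\nu_j$, so
\[
\norm\nu_{S(U_j)}\le\sqrt{\nu^\top G\nu}+O(\delta^2).
\]
Finally remove all indices of $U_j\setminus T$, using Lemma \ref{lem:pivot} for $\nu$. This costs a factor $\exp(O(\sqrt\delta\log k_j))=\exp(O(\sqrt\delta L\log H))$, which is $1+O(\sigma^2)$ by \eqref{eq:params}.
\end{proof}

\subsection{Means}
Let $T$ be ready and $S=S(T)$. For a polynomial $h(w)$, let $\av h$ be the coefficient of $\prod_{v\notin S}w_v$ in $he^Q$, evaluated at $\one$ and divided by $Z_S(\one)$. Put
\[
g_y=\av{w_y},\qquad\Gamma_{yy'}=\av{w_yw_{y'}}-g_yg_{y'} .
\]
If $y\in S$, then $g_y=1$ and $\Gamma_{yy'}=0$. Differentiating $e^Q$ gives
\begin{align}
\lambda_v^S&=\sum_ya_{vy}\,g_y&&(v\in S),\label{eq:lap1}\\
\partial_u\partial_vF_S(\one)&=a_{uv}+\sum_{y,y'}a_{uy}a_{vy'}\Gamma_{yy'}&&(u,v\in S),\label{eq:lap2}\\
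1&=\sum_ya_{vy}\av{w_vw_y}&&(v\notin S).\label{eq:lap3}
\end{align}
The last identity is the Laplace expansion along $v$.

For $y,y'\notin S$, the sets $S+y$ and $S+y+y'$ arise from good sets by at most two releases. So Observation \ref{obs:few} and Lemma \ref{lem:taylor} apply to them. In particular,
\begin{equation}\label{eq:g}
g_y=\big(\partial_yF_{S+y}|_{w_y=0}\big)^{-1}=1+O(\sqrt\delta).
\end{equation}
Define $\zeta_{yy'}=c^{S+y+y'}_{yy'}$ if $y,y'$ are distinct and outside $S$, and $\zeta_{yy'}=0$ otherwise. Thus $0\le\zeta_{yy'}\le4\delta$. In the first case, let $F=F_{S+y+y'}$, and let $Z_{ij}$ be the coefficient of $w_y^iw_{y'}^j$ in $e^F$ with the other variables equal to $1$. Then
\begin{equation}\label{eq:Gamma}
\begin{aligned}
\Gamma_{yy'}=\frac{Z_{00}Z_{11}-Z_{01}Z_{10}}{Z_{11}^2}&=\frac{\partial_y\partial_{y'}F}{(\partial_yF\,\partial_{y'}F+\partial_y\partial_{y'}F)^2}\bigg|_{w_y=w_{y'}=0}\\
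&=-s_ys_{y'}\zeta_{yy'}+O(\delta^{3/2}).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:means}
If $T$ is ready, then $|\lambda_v^{S(T)}-1|\le K\sqrt\delta$ for all $v\in S(T)$.
\end{lemma}
\begin{proof}
Put $\phi=g-\one$, which vanishes on $S$. By \eqref{eq:g} and \eqref{eq:Gamma}, every edge satisfies $\av{w_uw_v}=1+\phi_u+\phi_v+\xi_{uv}$ with $\xi_{uv}=\xi_{vu}=O(\delta)$. Equation \eqref{eq:lap3} becomes
\begin{equation}\label{eq:phi}
\phi_v+\sum_ua_{vu}\phi_u=-\sum_ua_{vu}\xi_{vu}\qquad(v\notin S).
\end{equation}
In the first two cases below we prove that $\norm\phi_\infty=O(\Theta\delta)$. By \eqref{eq:lap1} and \eqref{eq:params}, this gives the stronger bound $|\lambda_v^S-1|\le\sqrt\delta$.

\textbf{Case 1: $\Theta=\Theta_1$.} For all $v\in V$, put $h_v=s_v\phi_v$ and $\chi_v=-s_v\sum_ua_{vu}\xi_{vu}$. Then $(I-B)h=\chi$ outside $S$. Each edge contributes opposite amounts to $\chi$ at its two ends. Hence $\chi$ has sum zero and $\norm{G\chi}_\infty=O(\Theta_1\delta)$. The function $h-G\chi$ is harmonic outside $S$ and equals $-G\chi$ on $S$. The maximum principle gives $\norm h_\infty\le2\norm{G\chi}_\infty$.

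\textbf{Case 2: $A$ is symmetric, $\Theta=\Theta_2$, and $T$ contains the indices of $R$.} Now $S$ is invariant under transposition, so $\phi$ takes the same value on row $i$ and column $i$. Let $A_0$ be the principal submatrix of $A$ on $[n]\setminus T$. Equation \eqref{eq:phi} says that $\phi=-A_0\phi+O(\delta)$ entrywise. Iterating $t$ times and $t+1$ times and adding,
\[
2\phi=(-1)^t(A_0^t-A_0^{t+1})\phi+O(t\delta).
\]
Entrywise, $|A_0^t-A_0^{t+1}|\le\max(A^t,A^{t+1})$, and the right side has row sums at most $2-\omega_t$. Thus $\omega_t\norm\phi_\infty=O(t\delta)$ for every $t\ge1$.

\textbf{Case 3: $A$ is symmetric, $\Theta=\Theta_2$, and $T$ misses an index of $R$.} Let $T'$ be $T$ together with all indices of $R$. It is ready, and Case 2 applies to it. We pass from $S(T')$ to $S(T)$ by releasing at most $H$ columns, each time from a good set. By Lemma \ref{lem:local}, each release multiplies $\max_v|\lambda_v-1|+\sqrt\delta$ by at most $1+C_0\delta$. This quantity starts at no more than $2\sqrt\delta$, so it ends at no more than $2e^{C_0}\sqrt\delta=K\sqrt\delta$.
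\end{proof}

\subsection{Conductances}
We now pin $\kappa$ random vertices. This sample is small enough to leave the conductances nearly unchanged, and large enough for Lemma \ref{lem:res} to detect their average.

\begin{lemma}\label{lem:cond}
If $T$ is ready and $S=S(T)$, then $c^S_{vv}\le(1+O(\sigma))\delta$ and $c_{uv}^S\le(2+O(\sigma))\delta$ for all $u,v\in S$.
\end{lemma}
\begin{proof}
In \eqref{eq:lap2}, the term $a_{uv}$ and the terms with $y=y'$ contribute $O(\varepsilon)$. This follows from \eqref{eq:small} and the fact that $\Gamma_{yy}=-g_y^2$ for $y\notin S$. In every other non-zero term, $s_ys_{y'}=s_us_v$. So \eqref{eq:Gamma} and \eqref{eq:params} give
\[
c^S_{uv}=\sum_{y,y'}a_{uy}a_{vy'}\zeta_{yy'}+O(\sigma\delta).
\]
We claim that every probability vector $p$ on $V$ satisfies
\begin{equation}\label{eq:claim}
p^\top\zeta p\le(1+O(\sigma))\delta .
\end{equation}
Since $\zeta$ is symmetric and non-negative, the lemma follows by taking $p_y=(a_{uy}+a_{vy})/2$.

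Draw $y_1,\dots,y_\kappa$ independently from $p$. For $y\notin S$, let $f_y$ be the number of draws equal to $y$, and put $f=0$ on $S$. Then
\begin{equation}\label{eq:sample}
\EE\,f^\top\zeta f=\kappa(\kappa-1)\,p^\top\zeta p,\qquad\EE\,\norm f_2^2\le\kappa+\kappa^2\max_yp_y .
\end{equation}
The vectors $p$ that we need have $\max_yp_y\le3\varepsilon$, and we prove and use \eqref{eq:claim} only under this restriction. It gives $\EE\norm f_2^2\le2\kappa$.

Suppose that $f\neq0$. Let $T'$ be $T$ together with the indices of the support of $f$, and put $S'=S(T')$. Then $T'$ is ready and $S'$ is good. Let $\nu=f/\norm f_1-\one_R/H$. The supports of $f$ and $\one_R$ are disjoint, so
\[
\nu^\top G\nu\le\norm\nu_2^2+4\varepsilon\le\frac{\norm f_2^2}{\norm f_1^2}+(1+4\sigma)\delta .
\]
The right side is at least $\delta$. Lemma \ref{lem:res} therefore bounds $\norm\nu_{S'}^2$ by $1+O(\sigma^2)$ times the right side. Since $\nu^\top f=\norm f_2^2/\norm f_1$ and $\norm f_1\le\kappa$,
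\[
\cE_{S'}(f)\ge\frac{(\nu^\top f)^2}{\norm\nu^2_{S'}}\ge\frac{(1-O(\sigma^2))\norm f_2^4}{\norm f_2^2+(1+4\sigma)\delta\kappa^2}\ge(1-O(\sigma^2))\norm f_2^2-(1+4\sigma)\delta\kappa^2 .
\]
We compare this with the middle expression in \eqref{eq:energy}, in which $\lambda^{S'}_y\le1+O(\sigma^2)$. This gives
\[
\sum_{y,y'}c^{S'}_{yy'}f_yf_{y'}\le(1+4\sigma)\delta\kappa^2+O(\sigma^2)\norm f_2^2 .
\]
For distinct $y,y'$ in the support of $f$, the set $S+y+y'$ arises from $S'$ by at most $2\kappa$ releases. So $\zeta_{yy'}\le c^{S'}_{yy'}+O(\sigma\delta)$ by Observation \ref{obs:few}, and
\[
f^\top\zeta f\le(1+O(\sigma))\delta\kappa^2+O(\sigma^2)\norm f_2^2 .
\]
This also holds when $f=0$. Take expectations and use \eqref{eq:sample}. Since $1/\kappa\le\delta/\sigma=O(\sigma^3)$, we obtain \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:invariant}]
The set $[n]$ is vacuously ready. Lemmas \ref{lem:means} and \ref{lem:cond} give the conclusion for every ready $T$, with constants that do not depend on $T$. Downward induction on $|T|$ completes the proof.
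\end{proof}

\section{Releasing the Reservoir}\label{sec:final}
When few pinned vertices remain, their multiplicities are far from Poisson. We therefore release all of $R$ at once. The key point is that the bound $c_{vv}\le(1+O(\sigma))/H$ nearly matches the value $1/H$ given by $(w_1+\dots+w_H)^H$.

\begin{lemma}\label{lem:avg}
Fix $K'\ge1$, and let $H$ be sufficiently large and $\tau>0$ sufficiently small in terms of $K'$. Let $q$ be a homogeneous stable polynomial of degree $H$ in $H$ variables, with non-negative coefficients. Put $\lambda_i=\partial_i\log q(\one)$ and $c_{ii}=-\partial_i^2\log q(\one)$. Suppose that for all $i$,
\[
|\lambda_i-1|\le K'/\sqrt H,\qquad c_{ii}/\lambda_i^2\le(1+\tau)/H .
\]
Then the coefficient of $w_1\cdots w_H$ in $q$ is
\[
\big(1+O_{K'}(\sqrt\tau)\big)\,\frac{H!}{H^H}\,q(\one)\prod_i\lambda_i .
\]
\end{lemma}
\begin{proof}
Let $\bar u=\one/H$. For every real vector $d$ we can write $q(\bar u+td)=q(\bar u)\prod_{j=1}^H(1+t\mu_j)$ with real $\mu_j$. Call $d$ \emph{centered} if $\sum_j\mu_j=0$, and put $|d|^2=H^{-2}\sum_j\mu_j^2$. Centered vectors form a linear space. Also $|d|$ is a seminorm, since $\sum\mu_j^2=-\partial_d^2\log q(\bar u)$.

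Let $\tilde q$ be the symmetric multilinear form with $\tilde q(w,\dots,w)=q(w)$. For $k\le H$ and centered $d_1,\dots,d_k$, put
\[
\Phi(d_1\cdots d_k)=\tilde q(d_1,\dots,d_k,\bar u,\dots,\bar u)/q(\bar u),
\]
and extend $\Phi$ linearly to sums of such formal commuting products.

\textbf{A bound on $\Phi$.} For centered $d$ and complex $t$, the inequality $|1+t\mu|^2\le\exp(2\mu\,\mathrm{Re}\,t+|t|^2\mu^2)$ gives $|\prod_j(1+t\mu_j)|\le\exp(|t|^2H^2|d|^2/2)$. By Cauchy's estimate, the coefficient of $t^k$ is at most $(eH^2|d|^2/k)^{k/2}$ in absolute value. That coefficient is $\binom Hk\Phi(d^k)$, and $\bin H k\ge(H/k)^k$. Hence $|\Phi(d^k)|\le(ek)^{k/2}|d|^k$. The polarization inequality costs a factor $k^k/k!\le e^k$, so
\begin{equation}\label{eq:Phi}
|\Phi(d_1\cdots d_k)|\le(e^3k)^{k/2}\,|d_1|\cdots|d_k| .
\end{equation}

\textbf{The expansion.} Let $u_i$ be the $i$th coordinate vector divided by $\lambda_i$, and from now on let $d_i=u_i-\bar u$. The numbers $\mu_j$ for $u_i$ have sum $H$ and sum of squares $H^2c_{ii}/\lambda_i^2$. Those for $d_i$ are smaller by $1$. Hence $d_i$ is centered and $|d_i|^2=c_{ii}/\lambda_i^2-1/H\le\tau/H$. Since $\sum\lambda_i=H$, we have $\sum\lambda_id_i=0$. Therefore
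\[
\Big|\sum_id_i\Big|=\Big|\sum_i(1-\lambda_i)d_i\Big|\le K'\sqrt\tau .
\]
The coefficient we want is $H!\,\tilde q(u_1,\dots,u_H)\prod_i\lambda_i$. By multilinearity, $\tilde q(u_1,\dots,u_H)=q(\bar u)\sum_{k=0}^H\Phi(E_k)$, where $E_k$ is the coefficient of $t^k$ in the formal product
\[
\prod_i(1+td_i)=\exp\Big(t\sum_id_i+\sum_{j\ge2}\frac{(-1)^{j-1}t^j}{j}\sum_id_i^j\Big).
\]
Expand the right side, keeping $\sum_id_i$ as a single vector, and apply \eqref{eq:Phi} to each term. For every $0<t<\sqrt{H/\tau}$ and $1\le k\le H$, this gives
\[
|\Phi(E_k)|\le(e^3k)^{k/2}\,t^{-k}\exp\Big(tK'\sqrt\tau+H\sum_{j\ge2}\frac{(t\sqrt{\tau/H})^j}{j}\Big).
\]
Choose $t=\frac12\sqrt{k/\tau}$. The exponent is then at most $K'\sqrt k/2+k/4$, so $|\Phi(E_k)|\le(O_{K'}(\sqrt\tau))^k$. Summing over $k\ge1$ proves the lemma, since $\Phi(E_0)=1$ and $q(\bar u)=q(\one)/H^H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
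Implied constants may now depend on $r$, and $\Delta$ is small in terms of $r$. Choose the reservoir $R$ disjoint from $X$, which is possible because $H\le2\sigma n$. Put $S=R\cup X\cup Y$, and define
\[
q=Z_R,\qquad q'=Z_S\big|_{w_v=0\text{ for }v\in X\cup Y}.
\]
The set $S$ arises from a set $S(T)$ by at most $2r$ releases, and $R$ arises from $S$ by $2r$ further releases. So Theorem \ref{thm:invariant}, Observation \ref{obs:few} and Lemma \ref{lem:taylor} apply. In particular $q'\ne0$.

Both $q$ and $q'$ are homogeneous of degree $H$ in the variables of $R$, and they are stable by Observation \ref{obs:stable}(i). Their coefficients of $\prod_{i\in R}w_i$ are $\per(A)$ and $\per(A(-X,-Y))$.

Let $\lambda_i,c_{ii}$ and $\lambda_i',c_{ii}'$ be their parameters in Lemma \ref{lem:avg}. We have $\lambda_i=1+O(\sqrt\delta)$ and $c_{ii}\le(1+O(\sigma))\delta$. Comparing both polynomials with $Z_S$ gives $\lambda_i'=\lambda_i+O(\delta)$ and $c'_{ii}=c_{ii}+O(\delta^{3/2})$. So Lemma \ref{lem:avg} applies to both with $\tau=O(\sigma)$, and
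\[
\frac{\per(A(-X,-Y))}{\per(A)}=\big(1+O(\sqrt\sigma)\big)\,\frac{q'(\one)}{q(\one)}\prod_{i\in R}\frac{\lambda'_i}{\lambda_i}.
\]
Since $\sum\lambda_i=\sum\lambda_i'=H$,
\[
\sum_i\log\frac{\lambda_i'}{\lambda_i}=\sum_i(\lambda_i'-\lambda_i)(\lambda_i^{-1}-1)+O(H\delta^2)=O(\sqrt\delta).
\]
By Lemma \ref{lem:taylor}, setting the $2r$ variables to zero changes $F_S(\one)$ by $-2r+O(\sqrt\delta)$. By \eqref{eq:release}, each of the $2r$ releases changes it by $\log\psi-\psi+\rho=-1+O(\delta)$. Hence $q'(\one)/q(\one)=1+O(\sqrt\delta)$. The total error is $O(\sqrt\sigma)=O(\Delta^{1/10})$.
\end{proof}

\section{Structured Matrices}\label{sec:apps}
\subsection{Proofs of the Corollaries}
Let $\Pi_\mu$ be the spectral projections of $B$. We use the identity
\begin{equation}\label{eq:spec}
G-I=B-2\Pi+\sum_{\mu\ne1}\frac{\mu^2}{1-\mu}\,\Pi_\mu .
\end{equation}
The sum is positive semidefinite, so its largest entry in absolute value is on the diagonal. The function $x\log^2(2+1/x)$ is increasing, so an upper bound on $\varepsilon$ may be substituted into $\Delta$.

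\begin{proof}[Proof of Corollary \ref{cor:exp}]
The sum in \eqref{eq:spec} has diagonal entries at most $(B^2)_{vv}/g\le\alpha/g$. Since $\alpha\ge1/n$, we get $\varepsilon\le3\alpha/g$. Next, $G=\frac12\sum_{t\ge0}\big((\frac{I+B}2)^t-\Pi\big)$, so
\[
\Theta_1\le\max_x\sum_v|G_{xv}|\le\sum_{t\ge0}\min\big(1,\sqrt{2n}\,(1-g/2)^t\big)=O(g^{-1}\log n).
\]
Together with $L\le\log_2(2n)$, this bounds $\Delta$. For a $d$-regular bipartite graph, let $A$ be the biadjacency matrix divided by $d$. A set of $r$ disjoint edges covering $X\cup Y$ lies in a uniform perfect matching with probability $d^{-r}\per(A(-X,-Y))/\per(A)$. Theorem \ref{thm:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:free}]
Implied constants may depend on $\Lambda$ and $\gamma$. The return bound shows that $1$ is a simple eigenvalue of $A^2$, so the bipartite graph is connected. The eigenvalues of $B$ are those of $A$ with both signs. Hence, if $x$ is row $i$ or column $i$ and $k\ge1$,
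\begin{equation}\label{eq:tail}
\sum_{\mu\ne1}\frac{\mu^{2k}}{1-\mu}(\Pi_\mu)_{xx}=\frac1{4n}+\sum_{t\ge k}\Big((A^{2t})_{ii}-\frac1n\Big)\le\frac1{4n}+O(d^{-1}k^{-\gamma}).
\end{equation}
Taking $k=1$ in \eqref{eq:tail} and using \eqref{eq:spec} gives $\varepsilon=O(1/d)$. The assumption on common neighbors says that $A^2\ge A/\Lambda$ entrywise, so $\Theta_2\le\Lambda$.

It remains to show that $L=O(\log d)$. If $2^j>n$, take $P=V$. Otherwise, up to an additive constant, row $x$ of $G$ is the sum of $h=\sum_{t<k}(B^t)_{x,\cdot}$ and $(B^kG)_{x,\cdot}$. The energy of the second function is the left side of \eqref{eq:tail}.

The function $h$ is non-negative and has sum $k$. Let $P$ consist of the vertices where $h>k^{-2}$ together with their neighbors, so that $|P|\le(d+1)k^3$. On an edge not contained in $P$, both values of $h$ are at most $k^{-2}$. The energy of $h$ on these edges is therefore at most $k^{-2}\sum_vh_v=1/k$. So the energy of row $x$ of $G$ on these edges is at most $1/(2n)+O(k^{-\gamma})$. This is at most $2^{-j}$ for some $k=O(2^{j/\gamma})$, as required.
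\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cyc}]
We may assume that $\Delta$ is small. Let $x\ne y$ be the two indices. Let $A'$ be the matrix in which row $x$ and column $y$ appear twice, while row $y$ and column $x$ are deleted. A term of $\per(A')$ consists of two internally disjoint paths from $x$ to $y$, together with cycles covering the other indices.

Reversing one of the two paths preserves the weight and produces a cycle through $x$ and $y$. An unordered pair of distinct paths corresponds to four terms of $\per(A')$ and two terms of $\per(A)$. If both paths are the edge $xy$, the counts are two and one. The probability in question is therefore $\per(A')/(2\per(A))$.

Expanding along one copy of row $x$ and one copy of column $y$ gives
\[
\per(A')=a_{x,y}\per(A_{y,x})+\sum_{i\ne y,\ j\ne x}a_{x,j}\,a_{i,y}\per\big(A(-\{y,i\},-\{x,j\})\big).
\]
By \eqref{eq:small}, the coefficients sum to $1+O(\varepsilon)$. Now apply Theorem \ref{thm:main} with $r=1,2$.
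\end{proof}

\subsection{A Concrete Example}
We show that small $\varepsilon$ alone does not even keep $A^*$ bounded. Fix $d\ge2$ and $m\ge1$, and let $N$ be a large multiple of $d$. Take blocks $V_0,\dots,V_{2m+1}$, consisting alternately of rows and columns. The two end blocks have size $N$ and the others have size $2N$.
\begin{itemize}
\item For even $i$, join $V_i$ to $V_{i+1}$ completely, with equal weights summing to $N$.
\item For odd $i$, join $V_i$ to $V_{i+1}$ by $2N/d$ disjoint copies of $K_{d,d}$, with edge weight $1/(2d)$.
\end{itemize}
The resulting matrix is doubly stochastic.

Let $B_1$ be the part of $B$ coming from odd $i$. Both $B$ and $B_1$ preserve the block-constant vectors, and they agree on the orthogonal complement. So $G$ differs from $(I-B_1)^{-1}$ by a block-constant matrix with entries $O_m(1/N)$. The entries of $(I-B_1)^{-1}-I$ are at most $1/d$. Hence $\varepsilon\le2/d$ for large $N$.

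A perfect matching has exactly $N$ edges between consecutive blocks. After one vertex is deleted from each end block, these numbers become $N-1$ for even $i$ and $N+1$ for odd $i$. Let $M_k$ be the total weight of the $k$-edge matchings between $V_1$ and $V_2$. The corresponding entry of $A^*$ is then exactly $(4M_{N+1}/M_N)^m$.

Give each matching of one weighted $K_{d,d}$ an extra factor $z$ per edge, and choose $z$ so that its size $k$ has mean $d/2$. The local limit theorem gives $M_{N+1}/M_N\to1/z$ as $N\to\infty$. Counting the ways to add an edge gives $\EE k=\frac{z}{2d}\,\EE(d-k)^2$, that is, $4/z=1+4\Var(k)/d^2$. So this entry of $A^*$ tends to $(1+4\Var(k)/d^2)^m$, which is unbounded in $m$ for every fixed $d$.

\subsection{Discussion and Open Questions}
Theorem \ref{thm:main} estimates ratios of permanents. It does not estimate $\per(A)$ itself, and its condition is only sufficient. The exponents in $\Delta$ and in the error bound have not been optimized. In particular, we do not know the smallest degree for which the conclusion of Corollary \ref{cor:exp} holds.

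The parameter $\Theta$ is used only in Lemma \ref{lem:means}, to prevent a slow drift like the one in the example. A drift of this kind might change $A^*$ only by row and column factors. Is $A^*$ close to a rank-one matrix whenever the matrix of edge probabilities $a_{i,j}(A^*)_{j,i}$ has small $\varepsilon$? Our proof also relies on bipartiteness, and it leaves open the analogous question for hafnians.

\appendix
\section{Omitted Proofs}\label{app}
\begin{proof}[Proof of Lemma \ref{lem:three}]
Translate the point to the origin, fix the other variables, and normalize so that $p(0)=1$. We write $F_i$, $F_{ij}$ and $F_{123}$ for derivatives at the origin.

First suppose that $p$ is affine in $z_3$, say $p=p_0(1+z_3\psi)$. Then $\psi(0)=F_3$, $\partial_i\psi(0)=F_{i3}$ and $\partial_1\partial_2\psi(0)=F_{123}$. With $y=z_3/(1+z_3F_3)$, direct differentiation gives
\[
\partial_1\partial_2F(0,0,z_3)=F_{12}+yF_{123}-y^2F_{13}F_{23}.
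\]
By the Rayleigh inequality, this is non-positive for all real $y$ with at most one exception, and hence for all real $y$. The discriminant condition is $F_{123}^2\le4|F_{12}F_{13}F_{23}|$.

In general, polarize $z_3$ into $k$ symmetric multi-affine copies, and apply this inequality to one copy. By symmetry, each of $F_{13}$, $F_{23}$ and $F_{123}$ is divided by $k$, while $F_{12}$ is unchanged. Multiplying by $k^2$ proves the lemma.
\end{proof}

\end{document}
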